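# Data-Driven Optimization in Reproducing Kernel Hilbert Spaces: A Computational Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimization with auxiliary data when the conditional expected cost of each decision has bounded norm in a reproducing kernel Hilbert space. Consider Lipschitz costs on the unit ball of $\mathbb R^d$ and covariates with an arbitrary distribution on the unit sphere of $\mathbb R^p$, where $2p\le d\le p^{O(1)}$. Fix a dot-product kernel with constant and linear terms, and a small target regret. Kernel objective prediction with global minimization needs only polynomially many observations. We prove that a procedure limited to polynomially many cost and gradient evaluations can achieve this if and only if the kernel is a polynomial. With polynomially many evaluations per observation, the worst-case sample complexity is $p^{(1+o(1))\log d/\log\log d}$ for the Gaussian kernel. It is $e^{\Theta(p)}$ for the Matérn kernel of smoothness $\nu$ once $d\ge p^{1+\nu}$. The lower bounds hold for smooth, strongly convex costs with condition number at most two. The upper bounds use one subgradient per observation. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time method succeeds for a nonpolynomial kernel even when the cost is explicit and the data are fully visible.

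*Key words:* data-driven optimization, prescriptive analytics, reproducing kernel Hilbert space, sample complexity, statistical-computational gap

## 1. Introduction

A decision maker who observes covariates $x^0\in\mathbb R^p$ before choosing $z\in\mathbb R^d$ would like to solve

$$\min_z\ F(z,x^0),\qquad F(z,x)=\mathbb E[c(z;y)\mid x],\tag{1}$$

using past observations $\{(x^i,y^i)\}_{i=1}^n$. For example, $z$ may list the stock placed at $d$ warehouses, $y$ the demands, and $x$ a set of market indicators. The cost $c(\cdot;y)$ is convex, and both dimensions may be large.

Local methods, such as the nearest-neighbor method of Bertsimas and Kallus (2020), average the costs observed near $x^0$. They can need exponentially many observations in $p$. Bertsimas and Koduri (2022) proposed global kernel methods to avoid this curse of dimensionality. Their objective prediction method solves

$$\min_z\sum_{i=1}^n w_i\,c(z;y^i),\qquad w=(\widehat K+\lambda nI)^{-1}K(X,x^0),\tag{2}$$

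where $\widehat K_{ij}=K(x^i,x^j)$ and $K(X,x^0)_i=K(x^i,x^0)$. The weights can be negative, so (2) need not be convex. They therefore clip the weights, and they also develop a second method that fits a decision rule by convex optimization.

This leaves a basic question. Suppose the premise of (2) is exactly right, so that every $F(z,\cdot)$ has bounded norm in the space generated by $K$. Can any tractable method then avoid the curse of dimensionality?

### 1.1. Our Approach

We compare the number of observations needed with and without a limit on computation. The table summarizes Theorem 1. It concerns covariates on the unit sphere, $2p\le d\le p^{O(1)}$, a small fixed regret, and the worst case over costs and distributions.

| Kernel | Unlimited computation | Polynomially many evaluations per observation |
|---|---|---|
| Polynomial | $p^{O(1)}$ | $p^{O(1)}$ |
| Nonpolynomial dot-product | $p^{O(1)}$ | $p^{\omega(1)}$ |
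| Gaussian | $p^{O(1)}$ | $p^{(1+o(1))\log d/\log\log d}$ |
| Matérn, $d\ge p^{1+\nu}$ | $p^{O(1)}$ | $e^{\Theta(p)}$ |

The two columns differ because they require different accuracy. A global minimizer of (2) only needs the objective predicted to constant accuracy. An efficient method needs either observations near $x^0$ or a prediction accurate to about $d^{-1/2}$. The second requirement forces it to learn components of the kernel of growing degree.

To prove this, we attach a hidden cost-reducing direction to each covariate value. Bounded kernel norm forces this direction to leave a trace in the costs at other covariates. We arrange that the trace appears only at decisions whose correlation with the direction already exceeds about $d^{-1/2}$. Exhaustive search finds such decisions, and a limited search does not. By passing gradually from high-degree to low-degree components of the kernel, we also make the trace smooth. Every observed cost is then nearly quadratic.

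Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 give the upper bounds, and Section 6 gives the lower bounds and the main theorems. Section 7 treats general kernels, and Section 8 concludes. Deferred proofs are in the electronic companion, which follows the references.

## 2. Literature Review

Sadana et al. (2025) survey optimization with auxiliary data. Wang et al. (2024) give finite sample bounds for local kernel weights, Cao et al. (2025) study stochastic approximation with such weights, and Hu et al. (2022) treat linear costs. The closest work is that of Hong et al. (2026). They prove a regret bound for (2) with Matérn kernels. They also prove a lower bound of order $n^{-4/(p+4)}$ for methods that minimize a weighted cost with nonnegative weights depending only on the covariates. That bound does not restrict other algorithms, and they note that negative weights need not make a problem hard.

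A second literature concerns minimizing a function that is uniformly close to a convex one. Belloni et al. (2015) reach accuracy $\epsilon$ under perturbations of size $\epsilon/d$. Risteski and Li (2016) identify the threshold $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms. We borrow two ideas from the latter paper: smoothing over a ball, and hiding a linear function in a random slab. Their oracle returns perturbed values. Ours returns exact values and gradients of well-conditioned convex functions, so their lower bound does not apply to (1).

A third literature, beginning with Decatur et al. (1999), separates statistical from computational sample complexity in learning. Blanc et al. (2025) base such separations on worst-case hardness. Our reduction uses list decoding of encoded witnesses, as in Kumar and Sivakumar (1999), and a covering argument in the style of Ko (1983). Nearly orthogonal features appear in lower bounds for misspecified linear models, such as that of Du et al. (2020).

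### 2.1. Contributions

To our knowledge, this paper gives the first superpolynomial gap between the statistical and the computational sample complexity of (1) under a correctly specified kernel model. The lower bounds cover every procedure within the computational limit, whether it fits weights, decision rules, or a generative model.

We also determine the size of the gap. We identify exactly which dot-product kernels exhibit it, find the leading constant in the exponent for the Gaussian kernel, and show that it is exponential for Matérn kernels with sufficiently many decision variables. A single algorithm attains all of these upper bounds.

## 3. Overview of the Model

Let $K$ be a positive definite kernel on $\mathcal X$ with $K(x,x)\le1$. Let $\mathcal H$ be its Hilbert space and $\phi(x)=K(x,\cdot)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\mathcal H$, and $\mathbb B$ for the unit ball of $\mathbb R^d$. Logarithms are natural.

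**Definition 1.** An *instance* is a cost $c$ and a distribution of $(x,y)$ satisfying the following.

1. Each $c(\cdot;y)$ is convex and 1-Lipschitz on $\mathbb B$.
2. Almost surely, $\mathbb E[c(z;y)\mid x]=F(z,x)$ for all $z\in\mathbb B$, where $\|F(z,\cdot)\|\le1$.

It is *well conditioned* if, for some $\mu>0$, each $c(\cdot;y)$ is $\mu$-strongly convex with $2\mu$-Lipschitz gradient.

The pairs $(x^0,y^0),\dots,(x^n,y^n)$ are independent draws. A *$Q$-query procedure* sees $x^0,\dots,x^n$ and makes at most $Qn$ adaptive queries. A query $(i,z)$, with $i\ge1$ and $z\in\mathbb B$, returns the value and the least-norm subgradient of $c(\cdot;y^i)$ at $z$. The procedure has no other access to the costs, but it may randomize and compute without limit. The *regret* of its output $\hat z\in\mathbb B$ is

$$\mathbb E\Big[F(\hat z,x^0)-\min_{z\in\mathbb B}F(z,x^0)\Big].$$

Let $N_Q(\epsilon)$ be the least $n\ge1$ for which some $Q$-query procedure has regret at most $\epsilon$ on every instance. The case $Q=\infty$ allows unrestricted access to the observed costs.

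**Definition 2.** Points $v_1,\dots,v_m\in\mathcal X$ are *$(r,\delta)$-independent* if the following hold.

1. For each $j$ there is $h_j$ with $\|h_j\|\le1$ and $h_j(v_j)\ge h_j(v_i)+r$ for all $i\ne j$.
2. Their kernel matrix satisfies $(K(v_i,v_j))\succeq\delta^2I$.

Let $M(r,\delta)$ be the supremum of such $m$, taken to be at least 1.

The first condition says that no feature $\phi(v_j)$ is close to an average of the others, which defeats local prediction. The second says that none is close to a linear combination of the others, which defeats global prediction.

In this paper a *dot-product kernel* is a kernel on the unit sphere of $\mathbb R^p$ of the form

$$K(x,x')=\sum_{l\ge0}b_l\langle x,x'\rangle^l,\qquad b_l\ge0,\quad\sum_l b_l=1,\quad b_0,b_1>0,$$

with coefficients that do not depend on $p$. Put $B_k=\sum_{l\ge k}b_l$.

For the Gaussian kernel $e^{-\gamma|x-x'|^2/2}$, the $b_l$ are Poisson probabilities with mean $\gamma$. Hence $\log(1/B_k)=(1+o(1))k\log k$. The Matérn kernel of smoothness $\nu$ is a mixture of Gaussian kernels in which $\gamma$ is inverse gamma with shape $\nu$. For it, $B_k\ge\frac12\mathbb P(\gamma\ge k)\ge c_\nu k^{-\nu}$ for $k\ge1$, where $c_\nu>0$ also depends on the fixed length scale.

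**Proposition 1 (Size of independent sets).** *Let $K$ be a dot-product kernel and $\delta>0$. If $B_{k+1}\le\delta^2/2$, then $M(r,\delta)\le2(p+1)^k$. If $r>0$, then $M(r,\delta)\le C^p$, where $C$ depends only on $r$ and the coefficients $b_l$.*

The proof is in Section EC.2.

## 4. Objective Prediction Method

We first show that (2), left unclipped, is statistically efficient.

**Proposition 2 (Finite sample bound for objective prediction).** *Let $\hat z$ minimize (2) globally over $\mathbb B$, with $\lambda=d/n$. There is an absolute constant $C$ such that, for every instance and every $\delta>0$, the regret is at most*

$$C\left(\delta+\sqrt{\frac{d\,M(0,\delta)}{n}}\right).$$

The proof, in Section EC.2, compares the ridge weights with weights built from disjoint blocks of the sample. By Proposition 1, fixed regret requires only $d\,p^{O(1)}$ observations for any dot-product kernel.

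We do not rely on the uniform error bound in Proposition 2 of the Bertsimas-Koduri manuscript. As stated there, it has no term for the complexity of the costs. With a constant kernel it would give a uniform law of large numbers for every bounded class of functions, which is not possible.

## 5. Block Gradient Method

Fix $r\ge0$ and $\delta>0$. We say that a nonempty set $I$ of observations *covers* $x^0$ if there are weights $(w_i)_{i\in I}$ satisfying one of the following conditions:

$$\Big\|\phi(x^0)-\sum_{i\in I}w_i\phi(x^i)\Big\|\le r,\qquad w\ge0,\quad\sum_{i\in I}w_i=1;\tag{3}$$

$$\Big\|\phi(x^0)-\sum_{i\in I}w_i\phi(x^i)\Big\|^2+\delta^2|w|^2\le\delta^2.\tag{4}$$

Scan the observations in order, and close the current block as soon as it covers $x^0$. This produces disjoint blocks $I_1,\dots,I_T$, each with weights of norm at most 1. The blocks and weights depend only on the covariates.

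Let $\tau=d^{1/4}\delta^{1/2}$ and $z_1=0$. With $\omega_i$ independent and uniform on $\mathbb B$, and $\Pi$ the projection onto $\mathbb B$, set

$$G_t=(1-\tau)\sum_{i\in I_t}w_i\nabla c\big((1-\tau)z_t+\tau\omega_i;\,y^i\big),\qquad z_{t+1}=\Pi\Big(z_t-\frac{G_t}{\sqrt{5T}}\Big).$$

The output is the average of $z_1,\dots,z_T$, or $0$ if $T=0$.

### 5.1. Tractability

Testing (3) is a convex quadratic problem, and testing (4) requires one linear system. Each observation is queried at most once. Given kernel values and subgradients, the work is polynomial in $n$ and $d$.

### 5.2. Theoretical Guarantees

**Proposition 3 (Finite sample bound for the block gradient method).** *If $0<\delta\le d^{-1/2}$, then on every instance the regret is at most*

$$2r+6d^{1/4}\delta^{1/2}+50\sqrt{\frac{M(r,\delta/3)}{n}}.$$

The proof is in Section EC.2. A block satisfying (3) has a convex mean cost. A block satisfying (4) may not, but after smoothing its mean gradient is close to the true one. Making each of the three terms at most $\epsilon/3$ gives, for $\epsilon\le1$ and an absolute constant $C$,

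$$N_1(\epsilon)\le C\epsilon^{-2}\,M\Big(\frac\epsilon6,\ \frac{\epsilon^2}{1000\sqrt d}\Big).\tag{5}$$

In Proposition 2 the decision dimension multiplies $M$. In (5) it determines the scale at which $M$ is evaluated. The next section shows that this difference cannot be removed.

## 6. Lower Bounds

### 6.1. Procedures with Limited Queries

**Proposition 4 (Finite sample lower bound).** *Let $K$ be a nonpolynomial dot-product kernel, let $d\ge2p$, and put*

$$\sigma=\sqrt{\frac{4\log(16Qn)}{d}}.\tag{6}$$

*Assume that $\sigma\le10^{-4}$, and that an integer $k\ge1$ and a number $\beta\in(0,1/8]$ satisfy the following.*

1. $8k\log(1/\beta)\le p\beta^2$.
2. $B_k\ge12\sigma^2$.
3. $24n\le\beta^{-2k}$.

*Then every $Q$-query procedure with $n$ observations has regret at least $c_K/W$ on some well-conditioned instance. Here $c_K>0$ depends only on $b_0$ and $b_1$, and*

$$W=2+\sum_{m\ge0:\ \beta^m>\sigma}\beta^mB_{m+1}^{-1/2}.$$

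The proof is in Section EC.3. The three conditions supply $2n$ nearly orthogonal covariates whose kernel matrix is at least $\sigma^2I$. The quantity $W$ bounds the kernel norm needed to conceal a direction smoothly. We can now prove the main result.

**Theorem 1 (Computational curse of dimensionality).** *For every dot-product kernel $K$ there is $\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0]$, and let $p\to\infty$ with $2p\le d\le p^{O(1)}$ and $1\le Q\le\exp(p^{o(1)})$.*

*(a) $N_\infty(\epsilon)\le p^{O(1)}$.*

*(b) If $K$ is a polynomial, then $N_Q(\epsilon)\le p^{O(1)}$. Otherwise $N_Q(\epsilon)=p^{\omega(1)}$.*

*(c) If $K$ is Gaussian, then $N_Q(\epsilon)=p^{(1+o(1))\log d/\log\log d}$.*

*(d) If $K$ is Matérn with smoothness $\nu$ and $d\ge p^{1+\nu}$, then $N_Q(\epsilon)=e^{\Theta(p)}$. This holds for all $1\le Q\le e^{p/2}$.*

*All four statements remain true if only well-conditioned instances are allowed.*

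*Proof.* Part (a) follows from Propositions 1 and 2. The other upper bounds follow from (5) and Proposition 1. In (b), take $k$ to be the degree of $K$. In (c), the least $k$ with $B_{k+1}\le\epsilon^4/(2\cdot10^6d)$ is $(1+o(1))\log d/\log\log d$. In (d), use the bound $C^p$.

For the lower bounds in (b) and (c), let $\bar\sigma=d^{-1/2+o(1)}$ be the value of (6) at $n=p^{\log d}$. In (b), let $k$ be any fixed positive integer. In (c), let $k$ be the largest integer with $B_k\ge12\bar\sigma^2$, so that $k=(1+o(1))\log d/\log\log d$. Put $\beta^2=4k(\log p)/p$. For large $p$, Proposition 4 applies to every

$$n\le\beta^{-2k}/24=p^{(1-o(1))k}.$$

Since $\beta\le p^{-1/3}$ and $\sigma\ge d^{-1/2}\ge p^{-O(1)}$, the sum defining $W$ has a bounded number of terms. All terms except the first tend to zero. Thus $W\le3+B_1^{-1/2}$ for large $p$, and the regret is bounded below by a positive constant depending only on $K$.

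For (d), take $\beta=1/8$ and $k=\lfloor\alpha p\rfloor$. Choose $\alpha>0$ so small that Condition 1 holds and $c_\nu\alpha^{-\nu}\ge48$. For $n\le64^k/24$ and large $p$ we have $\log(16Qn)\le p$, so $12\sigma^2\le48p^{-\nu}\le B_k$. Finally, $W\le2+c_\nu^{-1/2}\sum_m8^{-m}(m+1)^{\nu/2}<\infty$. ∎

The condition number cannot be lowered to one. In that case every cost is a multiple of $|z|^2$ plus an affine function. Problem (2) then has a closed-form solution, and Proposition 2 gives an efficient method with polynomially many observations.

### 6.2. Explicit Costs

In applications the cost is usually a known formula and $y^i$ is visible. An algorithm might then do more than evaluate costs and gradients. The next result shows that this does not restore polynomial complexity.

**Theorem 2 (Hardness for an explicit cost).** *Let $K$ be a nonpolynomial dot-product kernel. There are $\epsilon>0$ and costs $c_p(z;y)$, one for each sufficiently large power $p$ of $16$, with $d=2p$ and $y$ a string of at most $p$ bits, such that the following hold.*

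1. *Every $c_p(\cdot;y)$ is 1-Lipschitz and well conditioned.*
2. *The value and gradient of $c_p(z;y)$ at rational $z$ are computable in polynomial time.*
3. *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no randomized polynomial-time algorithm that reads $x^0$ and $p^{O(1)}$ observations $(x^i,y^i)$ has regret at most $\epsilon$ on all instances with these costs.*

The proof is in Section EC.3. A covariate encodes a Boolean formula, and its hidden direction encodes a satisfying assignment. List decoding makes the cost computable without revealing that direction.

## 7. Extensions

Proposition 3 holds for every bounded kernel. If nonsmooth costs are allowed, it has a partial converse in similar generality. Define $M_q(r,\delta)$ like $M(r,\delta)$, but require the functions $h_j$ in Definition 2 to lie in a common subspace of dimension at most $q$.

**Proposition 5 (Lower bound for general kernels).** *Suppose that $\mathcal H$ contains the constants and $\|1\|\le\kappa$. There is $C=C(\kappa)$ with the following property. Let $r\in(0,1]$, define $\sigma$ by (6), and assume*

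$$d\ge C\log(16Qn),\qquad 2n\le M_{d/5}(r,r\sigma).$$

*Then every $Q$-query procedure with $n$ observations has regret at least $r/C$ on some instance.*

The proof is in Section EC.3. At fixed regret, both this bound and (5) involve independent sets at scale $d^{-1/2}$, up to a logarithmic factor. They differ in their dependence on the regret and in the subspace restriction. We do not claim that they match for every kernel.

## 8. Conclusion

For dot-product kernels and polynomially many decision variables, a correct kernel model of the objective removes the statistical curse of dimensionality at fixed regret. When $d\ge2p$, a computational curse remains unless the kernel is a polynomial. It is quasipolynomial for the Gaussian kernel and can be exponential for Matérn kernels, even with nearly quadratic costs.

These are worst-case results. The hard instances use specially constructed costs and finitely supported covariates. They do not conflict with the good performance that Bertsimas and Koduri (2022) observed for kernel decision rules on inventory problems. They show that an explanation of such performance needs assumptions beyond convexity, good conditioning, and bounded kernel norm of the objective.

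# Electronic Companion

## EC.1. Standard Facts

The *coherence* of a family of unit vectors is the largest absolute inner product between two distinct members.

**(F1)** If $4\log m\le p\beta^2$, there are $m$ unit vectors in $\mathbb R^p$ with coherence at most $\beta$. This follows by taking normalized random sign vectors and applying Hoeffding's inequality and a union bound.

**(F2)** If unit vectors $v_j$ have coherence at most $1/8$ and $|\zeta|\le1$, then $\langle v_j,\zeta\rangle>3/4$ for at most one $j$. Indeed, $|v_i+v_j|\le3/2$ for $i\ne j$.

**(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $|\xi|\le1$, then $\mathbb P(|\langle u,\xi\rangle|\ge\sigma)\le2e^{-m\sigma^2/2}$ (Ball 1997, Lemma 2.2).

**(F4)** Let $A$ be an $m\times m$ matrix with $0\preceq A\preceq I$ and $\operatorname{tr}A\ge\alpha m$. Then $A$ has a principal submatrix of size at least $\lfloor\alpha m/4\rfloor$ whose eigenvalues are at least $\alpha/4$. This is the restricted invertibility theorem of Spielman and Srivastava (2012, Theorem 2), applied to $A^{1/2}$ with parameter $1/2$.

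**(F5)** If $v_1,\dots,v_m$ have kernel matrix at least $\delta^2I$, there are $e_j\in\mathcal H$ with $e_j(v_i)=\mathbf 1\{i=j\}$ and $\|e_j\|\le1/\delta$. The squared norm of the least-norm interpolant is a diagonal entry of the inverse kernel matrix.

**(F6)** For a dot-product kernel, $\|1\|\le b_0^{-1/2}$ and $\|\langle a,\cdot\rangle\|\le|a|b_1^{-1/2}$. If $B_m>0$ and $|v|=1$, the function

$$g_{v,m}(x)=B_m^{-1}\sum_{l\ge m}b_l\langle v,x\rangle^l$$

satisfies $g_{v,m}(v)=1$, $|g_{v,m}(x)|\le|\langle v,x\rangle|^m$, and $\|g_{v,m}\|\le B_m^{-1/2}$. The norm bounds hold because the space of a summand of a kernel embeds contractively in the space of the sum (Aronszajn 1950).

## EC.2. Proofs of the Upper Bounds

*Proof of Proposition 1.* Take $m$ points that are $(r,\delta)$-independent. The terms of degree at most $k$ contribute a matrix of rank at most $D=(p+1)^k$ to their kernel matrix. On its null space, the remaining terms are at least $\delta^2I$. These terms form a positive semidefinite matrix of trace $mB_{k+1}$. Hence $(m-D)\delta^2\le m\delta^2/2$, which gives $m\le2D$.

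For the second claim, Definition 2 implies $2-2K(v_i,v_j)=\|\phi(v_i)-\phi(v_j)\|^2\ge r^2$. The series $\sum_l b_lt^l$ is continuous at $t=1$. So the points are separated by some $r'>0$ that does not depend on $p$, and a volume argument gives $m\le(1+2/r')^p$. ∎

**Lemma EC.1 (Number of blocks).** *Let $r\ge0$, $\delta>0$, and $M=M(r,\delta/3)$. The number of blocks formed in Section 5 satisfies $\mathbb E(T+1)^{-1/2}\le2\sqrt{60M/n}$.*

*Proof.* Consider any $m+1$ covariates, with $m\ge1$. Let $S$ index those that are not covered by the other $m$. We claim that $|S|\le15M$, and we may assume $|S|>15$.

No point of $S$ is covered by the rest of $S$. Since (3) fails, separation in $\mathcal H$ gives the first condition of Definition 2.

Let $H$ be the kernel matrix of $S$. By the Schur complement formula, the minimum of the left side of (4), for point $j$ against the rest of $S$, is

$$\frac1{[(H+\delta^2I)^{-1}]_{jj}}-\delta^2.$$

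This exceeds $\delta^2$, so $A=H(H+\delta^2I)^{-1}$ has diagonal entries greater than $1/2$. Also $0\preceq A\preceq I$ and $H\succeq\delta^2A$. By (F4), some $\lfloor|S|/8\rfloor$ points of $S$ have kernel matrix at least $(\delta^2/8)I$. They are $(r,\delta/3)$-independent, so $|S|\le8M+7\le15M$.

By exchangeability, $m$ observations fail to cover $x^0$ with probability at most $15M/(m+1)$. For an integer $1\le k\le n/2$, take $2k$ consecutive segments of the sample, each of length $\lfloor n/(2k)\rfloor$. A superset of a covering set also covers, so a block ends within each segment that covers $x^0$. If $T<k$, more than $k$ segments therefore fail. Markov's inequality gives

$$\mathbb P(T+1\le k)\le60kM/n.$$

This bound is trivial for $k>n/2$, and it extends to real $k\ge1$. Consequently,

$$\mathbb E(T+1)^{-1/2}\le\int_0^\infty\min\Big\{1,\frac{60M}{nt^2}\Big\}\,dt=2\sqrt{60M/n}.\qquad∎$$

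*Proof of Proposition 2.* Condition on all covariates, and write $b(w)=\|\phi(x^0)-\sum_iw_i\phi(x^i)\|$. The weights in (2) minimize $b(w)^2+d|w|^2$. Call the minimum $J$.

Form the blocks of Section 5 with parameters $0$ and $3\delta$. If $T\ge1$, averaging their weights gives $b\le3\delta$ and $|w|^2\le1/T$. If $T=0$, the choice $w=0$ gives $J\le1$. In both cases, $J\le9\delta^2+2d/(T+1)$.

For the weights in (2), define

$$Z(z)=\sum_iw_i\big[c(z;y^i)-c(0;y^i)-F(z,x^i)+F(0,x^i)\big].$$

By Hoeffding's lemma, its increments are sub-Gaussian with parameter $|w|\,|z-z'|$. Dudley's entropy bound on $\mathbb B$ gives $\mathbb E\sup_z|Z(z)|\le C\sqrt d\,|w|$ (Vershynin 2018, Section 8.1).

Up to a term that does not depend on $z$, the objective in (2) differs from $F(z,x^0)$ by at most $b(w)+|Z(z)|$. The conditional regret is thus at most a constant times $\sqrt J$. Lemma EC.1 completes the proof. ∎

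*Proof of Proposition 3.* Condition on all covariates, and suppose $T\ge1$. For a function $f$ on $\mathbb B$, let $\bar f(z)=\mathbb Ef((1-\tau)z+\tau\omega)$ with $\omega$ uniform on $\mathbb B$. Write $F_0=F(\cdot,x^0)$, let $z^*$ minimize it, and let $H_t=\sum_{i\in I_t}w_iF(\cdot,x^i)$.

Given the earlier blocks, $G_t$ has mean $\nabla\bar H_t(z_t)$. Its summands are independent, so its total variance is at most $\sum_{i\in I_t}w_i^2\le1$. We claim that

$$|\nabla\bar H_t(z)|\le2,\qquad\langle\nabla\bar H_t(z),z-z^*\rangle\ge\bar F_0(z)-\bar F_0(z^*)-2r-2\tau.\tag{EC.1}$$

Under (3), $H_t$ is convex, 1-Lipschitz, and within $r$ of $F_0$. The claim follows.

Under (4), the function $E=H_t-F_0$ is bounded in absolute value by $\delta$. Let $\theta$ be uniform on the unit sphere. For any unit vector $a$, the divergence theorem gives

$$|\langle\nabla\bar E(z),a\rangle|=(1-\tau)\frac d\tau\Big|\mathbb E\big[E((1-\tau)z+\tau\theta)\langle\theta,a\rangle\big]\Big|\le\frac{\sqrt d\,\delta}{\tau}=\tau.$$

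The claim now follows from the convexity of $\bar F_0$ and $|z-z^*|\le2$.

By (EC.1), $\mathbb E|G_t|^2\le5$. Expanding $|z_{t+1}-z^*|^2$ and summing over $t$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\langle G_t,z_t-z^*\rangle\le\sqrt{5/T}.$$

Apply (EC.1), Jensen's inequality, and $|\bar F_0-F_0|\le2\tau$. The conditional regret is at most $2r+6\tau+\sqrt{10/(T+1)}$. This also holds when $T=0$. Lemma EC.1 gives the result. ∎

## EC.3. Proofs of the Lower Bounds

Let $\eta=1/3000$. Let $\chi$ be the continuously differentiable, piecewise quadratic function that is $0$ on $(-\infty,0.75]$ and $1$ on $[0.85,\infty)$, with $\chi''=400$ on $(0.75,0.8)$ and $\chi''=-400$ on $(0.8,0.85)$. Thus $0\le\chi'\le20$. Given $\sigma>0$, let $\rho$ be $0$ on $[0,\sigma]$, $1$ on $[2\sigma,\infty)$, and linear in between.

**Lemma EC.2 (Well-conditioned instances).** *Let $K$ be a dot-product kernel, and write $z=(\zeta,\xi)\in\mathbb R^p\times\mathbb R^{d-p}$. Let $(v_j)_{j\in\mathcal J}$ be finitely many unit vectors in $\mathbb R^p$ with coherence at most $1/8$, and let $S\subseteq\mathcal J$ be nonempty. Assume that functions $A_j(\xi,x)$, defined for $|\xi|\le1$, satisfy the following.*

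1. *$\|A_j(\xi,\cdot)\|\le W$.*
2. *For $i\in S$, $A_i(\xi,v_i)=\langle u_i,\xi\rangle$ for a unit vector $u_i$.*
3. *For $i\in S$ and $j\ne i$, both $A_j(\cdot,v_i)$ and its gradient are bounded by 1, and the gradient is 5-Lipschitz.*

*Let $L=\lceil b_0^{-1/2}+b_1^{-1/2}+W\rceil$ and*

$$F(z,x)=\frac1L\Big[\frac12|z|^2-0.9\langle\zeta,x\rangle-\eta\sum_{j\in\mathcal J}\chi(\langle v_j,\zeta\rangle)A_j(\xi,x)\Big].\tag{EC.2}$$

*Let $x$ be uniform on $\{v_i:i\in S\}$, with observed cost $F(\cdot,x)$. This is a well-conditioned instance. At $x=v_i$, every decision with $\langle u_i,\xi\rangle\le\eta/2$ has excess cost at least $\eta^2/(12L)$.*

*Proof.* By (F2), at most one term of the sum is nonzero at each $z$. Hence $\|F(z,\cdot)\|\le1$ by (F6).

Fix $x=v_i$. Each term of the sum has a gradient of norm at most $21$ and Lipschitz constant at most $400+2\cdot20+5=445$. Comparing two decisions involves at most two terms, and $890\eta<1/3$. The bracket in (EC.2) is therefore $2/3$-strongly convex with $4/3$-Lipschitz gradient. That gradient has norm at most $2\le L$.

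Near $z^*=(0.9v_i,\eta u_i)\in\mathbb B$, the bracket equals $\frac12|z|^2-0.9\langle\zeta,v_i\rangle-\eta\langle u_i,\xi\rangle$. So $z^*$ is the minimizer, and the excess cost is at least $|z-z^*|^2/(3L)$. Finally, $|z-z^*|\ge\eta-\langle u_i,\xi\rangle$. ∎

**Lemma EC.3 (Hidden directions).** *Define $\sigma$ by (6). Let $\xi$ consist of at least $d/2$ coordinates of $z$, and let $u_1,\dots,u_{2n}$ be independent uniform unit vectors in those coordinates. Let $x$ be uniform on fixed points $v_1,\dots,v_{2n}$, with convex cost $f_i$ at $v_i$. Assume that for all $j\ne i$, the function $f_i$ agrees on $\{|\langle u_j,\xi\rangle|<\sigma\}$ with a convex function $f_i^{(j)}$ that does not depend on $u_j$. Write $x^0=v_J$. Then the output of any $Q$-query procedure satisfies $\langle u_J,\hat\xi\rangle<\sigma$ with probability at least $3/8$.*

*Proof.* With probability at least $1/2$, the point $v_J$ is absent from the sample. Condition on covariates for which this happens, on the randomness of the procedure, and on all $u_j$ with $j\ne J$.

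Run the procedure with $f_i^{(J)}$ in place of $f_i$, stopping after $Qn$ queries. Its queries and output form at most $2Qn$ points that do not depend on $u_J$. By (F3), all of them satisfy $|\langle u_J,\xi\rangle|<\sigma$, except with probability at most $4Qn\,e^{-d\sigma^2/4}=1/4$. In that case $f_i$ and $f_i^{(J)}$ agree near every query. By induction, the true run has the same queries and the same output. ∎

*Proof of Proposition 4.*

*Step 1: the covariates.* By Condition 1 and (F1), there are $m_0=\lfloor\beta^{-2k}\rfloor\ge24n$ unit vectors $v_j$ with coherence at most $\beta$. The matrix $G=(g_{v_j,k}(v_i))$ is positive semidefinite, with unit diagonal and off-diagonal entries at most $\beta^k$ in absolute value. Thus $\operatorname{tr}G^2\le2m_0$. The Cauchy-Schwarz inequality, applied to the eigenvalues, gives

$$\operatorname{tr}\big(G(G+I)^{-1}\big)\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G+\operatorname{tr}G^2}\ge\frac{m_0}3.$$

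Since $G\succeq G(G+I)^{-1}$, (F4) provides $2n$ points on which $G\succeq I/12$. Keep only these points. Their kernel matrix is at least $B_kG\succeq\sigma^2I$. Let $e_j$ be the interpolants of (F5), so that $\|e_j\|\le1/\sigma$.

*Step 2: a path through the degrees of the kernel.* Fix $j$. For $0<s\le1$, define $\tilde a_s\in\mathcal H$ as follows. Set $\tilde a_s=g_{v_j,m}$ at $s=\beta^m$ for each $m\ge1$. Interpolate linearly between these values, and keep $\tilde a_s$ constant on $[\beta,1]$.

By (F6), $\tilde a_s(v_j)=1$. For $i\ne j$, we have $|\tilde a_s(v_i)|\le s$, and $s\mapsto\tilde a_s(v_i)$ has slope at most $(1+\beta)/(1-\beta)\le2$ in absolute value. On $[\beta^{m+1},\beta^m]$, for $m\ge0$, we have $\|\tilde a_s\|\le B_{m+1}^{-1/2}$. Now put

$$a_s=(1-\rho(s))\,e_j+\rho(s)\,\tilde a_s,\qquad A_j(\xi,x)=\int_0^{\langle u_j,\xi\rangle}a_{|s|}(x)\,ds.$$

We check the three assumptions of Lemma EC.2. First,

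$$\|A_j(\xi,\cdot)\|\le2\sigma\|e_j\|+\int_\sigma^1\|\tilde a_s\|\,ds\le W.$$

Second, $a_s(v_j)=1$ for all $s$, so $A_j(\xi,v_j)=\langle u_j,\xi\rangle$. Third, for $i\ne j$ we have $a_s(v_i)=\rho(s)\tilde a_s(v_i)$. This function is bounded by 1 and vanishes on $[0,\sigma]$. Its slope is at most $2+2\sigma/\sigma=4$ in absolute value, which gives the third assumption.

*Step 3: the regret.* For $i\ne j$, the function $A_j(\xi,v_i)$ vanishes when $|\langle u_j,\xi\rangle|\le\sigma$. So Lemma EC.3 applies, with $f_i^{(j)}$ obtained by deleting term $j$ from (EC.2). Since $\sigma\le\eta/2$, the regret averaged over the $u_j$ is at least $\frac38\cdot\eta^2/(12L)$. Some fixed choice of the $u_j$ attains this average. As $W\ge2$, the ratio $L/W$ is bounded in terms of $b_0$ and $b_1$. ∎

*Proof of Theorem 2.* We use two published results.

* Given $N$ distinct pairs in $\mathbb F_q^2$, one can list, in time polynomial in $q$, all polynomials of degree less than $\ell$ whose graphs contain more than $\sqrt{\ell N}$ of the pairs (Guruswami and Sudan 1999).
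* If polynomial-size circuits find the satisfying assignment of every uniquely satisfiable formula, then $\mathsf{NP}\subseteq\mathsf{P/poly}$. This follows from the reduction of Valiant and Vazirani (1986) by amplifying it and fixing its random bits.

*Step 1: the code.* Let $p=q^2$ with $q$ a power of 4. Let $\ell$ be the largest integer with $64\ell^7<q$, and in this proof put $\sigma=1/\ell$. Read a string $\alpha\in\{0,1\}^\ell$ as the coefficients of a polynomial over $\mathbb F_q$. Let $v_\alpha\in\mathbb R^p$ be the indicator of its graph divided by $\sqrt q$. These are rational unit vectors with coherence at most $\beta=\ell/q$, and

$$\beta<\ell^{-6}/64,\qquad\beta\le p^{-3/7}.$$

Call $\alpha$ *active* at $\xi$, where $|\xi|\le1$, if $|\langle v_\alpha,\xi\rangle|>\sigma$. If $m$ strings are active, a signed sum of their vectors gives $m^2\sigma^2\le m+m^2\beta$. Hence $m\le2\ell^2$.

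The active strings can be listed in polynomial time. At most $N=4q/\sigma^2$ coordinates of $\xi$ exceed $\sigma/(2\sqrt q)$ in absolute value. The other coordinates contribute at most $\sigma/2$ to $|\langle v_\alpha,\xi\rangle|$. By Cauchy-Schwarz, the graph of an active string contains at least $\sigma^2q/4$ of the large coordinates. This exceeds $\sqrt{\ell N}$ because $q>64\ell^7$, so the Guruswami-Sudan algorithm applies.

*Step 2: the cost.* Encode formulas and assignments as strings of $\ell$ bits, padding assignments with zeros and treating malformed formulas as unsatisfiable. Let $R(t)=\int_0^t\rho(|s|)\,ds$, so that $|R(t)|\le|t|$ and $|t-R(t)|\le2\sigma$. Let $\Theta$ be the odd function whose derivative is $1$ on $[0,1]$, decreases linearly to $0$ on $[1,2]$, and is $0$ afterwards. For a formula $\psi$, put

$$U_\psi(\xi)=\Theta\Big(\sum_{\alpha\text{ satisfying }\psi}R(\langle v_\alpha,\xi\rangle)\Big).$$

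Only active strings contribute. Thus $|U_\psi|\le2$, $|\nabla U_\psi|\le2\ell^2$, and $\nabla U_\psi$ has Lipschitz constant at most $4\ell^4+4\ell^3$.

Let $L$ be as in Lemma EC.2 with $W=2+2b_1^{-1/2}$. For $y=(\varphi,\alpha)$, define

$$c_p(z;y)=\frac1L\Big[\frac12|z|^2-0.9\langle\zeta,v_\varphi\rangle-\eta\,\chi(\langle v_\varphi,\zeta\rangle)\langle v_\alpha,\xi\rangle-\eta\sum_{\psi\ne\varphi}\chi(\langle v_\psi,\zeta\rangle)\langle v_\psi,v_\varphi\rangle U_\psi(\xi)\Big].$$

Since $\beta<\ell^{-6}/64$, each function $\langle v_\psi,v_\varphi\rangle U_\psi$ meets the bounds in Assumption 3 of Lemma EC.2. The proof of that lemma then gives the first claim of the theorem.

To evaluate the cost and its gradient, list the strings active at $\zeta$ to find the at most one nonzero factor $\chi$. Then list the strings active at $\xi$ and test which of them satisfy the corresponding formula. All remaining operations are rational. This proves the second claim.

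*Step 3: the instances.* Suppose an algorithm uses $n=p^{O(1)}$ observations and has regret at most $\epsilon=\eta^2/(24L)$. Let $S$ be any set of $4n$ uniquely satisfiable formulas, and let $\alpha(\varphi)$ satisfy $\varphi$. Draw $\varphi$ uniformly from $S$, and set $x=v_\varphi$ and $y=(\varphi,\alpha(\varphi))$.

Choose a constant $k$ with $4n\beta^k\le1/2$ for large $p$. By diagonal dominance, the kernel matrix of $\{v_\varphi:\varphi\in S\}$ is at least $(B_k/2)I$, which is at least $\sigma^2I$ for large $p$. Let $e_\psi$ be the interpolants of (F5). For $\psi\notin S$, put $A_\psi(\xi,x)=\langle v_\psi,x\rangle U_\psi(\xi)$. For $\psi\in S$, put $t=\langle v_{\alpha(\psi)},\xi\rangle$ and

$$A_\psi(\xi,x)=\langle v_\psi,x\rangle R(t)+e_\psi(x)\,(t-R(t)).$$

These functions satisfy the assumptions of Lemma EC.2. Since $U_\psi(\xi)=R(t)$ for $\psi\in S$, the function (EC.2) at $x=v_\varphi$ equals $c_p(z;y)$. So we have a valid instance. By Markov's inequality, with probability at least $1/2$ the output for the test formula $\varphi$ satisfies $\langle v_{\alpha(\varphi)},\hat\xi\rangle>\eta/2\ge\sigma$. In that case, listing the strings active at $\hat\xi$ recovers $\alpha(\varphi)$.

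*Step 4: the circuits.* Let $\mathcal U$ be any set of at least $4n$ uniquely satisfiable formulas of length $\ell$. Choose $S\subseteq\mathcal U$ of size $4n$ uniformly at random. With probability at least $1/2-1/4$, the test formula is absent from the sample and its assignment is recovered. Given the sample, the random bits, and this absence, the test formula is uniform on the rest of $\mathcal U$.

Some fixed sample and random bits therefore solve a quarter of the rest of $\mathcal U$. Hardwiring them, together with the assignments in the sample, gives a polynomial-size circuit that solves a quarter of $\mathcal U$.

Start with all uniquely satisfiable formulas of length $\ell$, and repeat this on the formulas not yet solved. After $O(\ell)$ rounds fewer than $4n$ remain, and we store their assignments. Candidate assignments can be checked, so these circuits combine into one. Since $p$ is polynomial in $\ell$ and shorter formulas can be padded, $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

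*Proof of Proposition 5.* Take $2n$ points $v_j$ and functions $h_j$ as in the definition of $M_{d/5}(r,r\sigma)$. Note that $\kappa\ge1$. The functions $k_j=h_j(v_j)-h_j$ satisfy $\|k_j\|\le2\kappa$, $k_j(v_j)=0$, and $r\le k_j(v_i)\le2$ for $i\ne j$.

Let $\Psi(x)$ list an orthonormal basis of the span of the $h_j$ and the constants, so that $|\Psi(x)|\le1$. Write $2(r-k_j)=60\kappa\langle\theta_j,\Psi\rangle$, where $|\theta_j|\le0.1$. By (F1), choose unit vectors $s_j\in\mathbb R^{\lfloor d/4\rfloor}$ with coherence at most $1/8$. Split $z=(\theta,s,\xi)$, which leaves at least $d/2$ coordinates for $\xi$. Let $P$ be the convex hull of the points $(\theta_j,0.9s_j)$. For unit vectors $u_j$, define

$$D(z,x)=-60\kappa\langle\theta,\Psi(x)\rangle+(60\kappa+1)\operatorname{dist}((\theta,s),P),$$

$$g_j=\langle s_j,s\rangle-0.8,\qquad T_j^\pm=\tfrac1{40}(\pm\langle u_j,\xi\rangle-\sigma)_+,$$

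$$R_j=(g_j+T_j^--T_j^+)_+,\qquad\Gamma_j=(g_j+T_j^-+T_j^+)_+.$$

The cost at $v_i$ will be a constant multiple of

$$f_i(z)=D(z,v_i)+r\big(g_i-\tfrac1{40}\langle u_i,\xi\rangle\big)_++\sum_{j\ne i}\big[rR_j+k_j(v_i)\Gamma_j\big].$$

*Convexity.* The functions $\Gamma_j$ and

$$R_j+\Gamma_j=\max\{0,\ g_j+T_j^-+T_j^+,\ 2(g_j+T_j^-)\}$$

are convex, and $k_j(v_i)\ge r$. So $f_i$ is convex. Terms with index $j$ vanish unless $\langle s_j,s\rangle>3/4$. By (F2), at most one index contributes at each $z$, so $f_i$ is $O(\kappa)$-Lipschitz.

*Norm.* For fixed $z$, the function $D(z,x)+\sum_j[rR_j+k_j(x)\Gamma_j]$ has norm $O(\kappa^2)$. Its value at $v_i$ differs from $f_i(z)$ for at most one $i$, and by at most $r\sigma/40$. By (F5), a function of norm at most $1/40$ corrects the difference. Dividing the $f_i$ by a constant depending only on $\kappa$ therefore gives an instance.

*Regret.* The affine function $-60\kappa\langle\theta,\Psi(v_i)\rangle+rg_i$ equals $-1.9r$ at $(\theta_i,0.9s_i)$, and it is at least $-r$ at the other points defining $P$. It is $(60\kappa+1)$-Lipschitz, so $D(z,v_i)+rg_i\ge-1.9r$ everywhere. Hence

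$$f_i(z)\ge-1.9r-\tfrac r{40}\langle u_i,\xi\rangle.$$

The decision $(\theta_i,0.9s_i,0.4u_i)$ lies in $\mathbb B$ and has value $-1.91r$. The excess value of $z$ is thus at least $\frac r{40}(0.4-\langle u_i,\xi\rangle)$. For $C$ large enough, $\sigma\le0.2$. Lemma EC.3, with $f_i^{(j)}$ obtained by setting $T_j^\pm=0$, completes the proof. ∎
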